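# Asymptotically Exact Non-Ergodic Rates of the Linearized Method of Multipliers for Scalar Consensus and Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the non-ergodic $O(1/\sqrt k)$ rate of the distributed linearized method of multipliers of Qiu and Lin can be improved when the local variables are scalar, as in single-period economic dispatch. We assume closed convex costs, the existence of a KKT point, a connected undirected network, and the parameter condition $\eta I-\rho W\succ0$. Let $\mu$ be $\rho/\eta$ times the smallest eigenvalue obtainable by grounding one node of the Laplacian. For $k\ge1/\mu$, the worst-case last-iterate residual and consensus error, relative to the initial distance, both equal
$$(1+o(1))\max\big\{1/k,\ \sqrt\mu\,(1-\mu)^{(k-1)/2}\big\}.$$
The $o(1)$ term vanishes as $k\to\infty$, uniformly over all networks and parameters. Explicit instances give the lower bound. The same expression gives the worst-case power mismatch and, for solutions of bounded norm, the worst-case objective errors, up to absolute constants. For local dimension two or more, the order $1/\sqrt k$ of the residual is tight on every network for all large $k$.

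## I. Introduction

Consensus optimization and economic dispatch ask the agents of a network to solve a coupled convex program by exchanging messages with their neighbors. A dispatcher acts on the current iterate, so the relevant guarantees are non-ergodic. Qiu and Lin [1] analyzed a linearized method of multipliers, closely related to P-EXTRA [2] and Mirror-P-EXTRA [3], that treats both problems. Without smoothness or strong convexity, they bounded its residual by $O(1/\sqrt k)$ and deduced the same order for the objective and feasibility errors.

Two kinds of examples suggest that this order is final. The first kind is infinite-dimensional. For each $\alpha>1/2$, Ref. [4] constructed two subspaces on which the Douglas–Rachford residual is $\Omega(k^{-\alpha})$. The second kind is a planar rotation tuned to the horizon $k$. Ref. [5] used it to find the exact worst case of the proximal point method. Ref. [6] realized it with two lines at an angle of about $1/\sqrt k$, and Ref. [7] used such lines to bound the Karush–Kuhn–Tucker (KKT) residual of ADMM from below.

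Rates of order $1/k$ are known under additional structure. They hold for the proximal point method applied to one convex function [8], for iterations on the real line [4], [5], and for the Douglas–Rachford objective error when one term is smooth [9]. Faster rates can also be obtained by changing the algorithm [7], [10], [11]. Network effects in nonsmooth problems are usually expressed through the spectral gap [12], [13].

These results do not settle the case that [1] identifies as the usual one in power systems, in which each agent holds a single number. The iteration then has $2n-1$ state variables and can rotate, so the one-dimensional results do not apply. However, a scalar agent has no line to tilt, so the known hard instances are unavailable.

This paper finds the worst case in the scalar setting. It is governed by the smallest eigenvalue $\mu$ of a grounded Laplacian, a quantity familiar from leader–follower networks [14]. Under the assumptions stated in the abstract, the contributions are as follows.

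1. On every network and for every $k$, we construct a scalar instance with relative residual $B_k=\max\{1/k,\sqrt\mu(1-\mu)^{(k-1)/2}\}$. The second term comes from a dispatch problem with one generator and a linear cost.
2. For $k\ge1/\mu$, we prove that no scalar instance exceeds $(1+\varepsilon_k)B_k$, where $\varepsilon_k\to0$ is one sequence valid for all networks. On large networks, the order $1/\sqrt k$ is therefore attained at $k\approx1/\mu$. It gives way to $1/k$, with leading constant one, at $k\sim\mu^{-1}\ln\mu^{-1}$.
3. We transfer the result to the four errors studied in [1]. The transfer is asymptotically exact for the consensus error and holds up to absolute constants for the other three. We also show that scalar variables are essential.

Section II constructs the hard instances and proves the matching upper bound. Section III treats economic dispatch. Section IV discusses the dependence on the network, and Section V concludes.

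**Notation:** The vector $1_n$ has all entries one, $\|x\|_A^2=x^{\rm T}Ax$, and $A^\dagger$ is the pseudoinverse of $A$. The subdifferential and conjugate of $g$ are $\partial g$ and $g^*$. The letter $C$ denotes absolute constants that may change between occurrences. They never depend on the network, the parameters or the costs.

## II. Consensus Optimization

This section defines the worst-case residual, bounds it from below by examples, and shows that the examples are asymptotically extremal.

### A. Problem Formulation

Consider a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with positive edge weights and Laplacian $\mathcal L$. Let $W=\mathcal L\otimes I_p$. The problem is
$$\min_{y\in\mathbb R^{np}}\ G(y)=\sum_{i=1}^ng_i(y_i)\quad\text{s.t.}\quad y_1=\dots=y_n,$$
where local constraints are included in $g_i$ as indicator functions. Starting from $\lambda_0\in\operatorname{range}W$, the algorithm of [1] is
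$$
\begin{aligned}
y_{k+1}&=\operatorname*{argmin}_y\Big\{G(y)-\langle\lambda_k-\rho Wy_k,y\rangle+\frac\eta2\|y-y_k\|^2\Big\},\\
\lambda_{k+1}&=\lambda_k-\rho Wy_{k+1}.
\end{aligned}
$$

**Assumption 1.** Each $g_i$ is closed, proper and convex. There is a KKT point $z^*=(y^*,\lambda^*)$, meaning that $Wy^*=0$ and $\lambda^*\in\partial G(y^*)\cap\operatorname{range}W$. The parameters satisfy $\rho>0$ and $\Omega=\eta I-\rho W\succ0$.

Assumption 1 is in force throughout. Divide $G$ and $\lambda$ by $\eta$, and absorb $\rho/\eta$ into the edge weights. We may then take $\eta=\rho=1$, so that $\Omega=I-W$ and $0\prec\Omega\preceq I$. The iteration is equivalent to
$$s_k:=\lambda_k-\Omega(y_k-y_{k-1})\in\partial G(y_k),\qquad\lambda_k-\lambda_{k-1}=-Wy_k.\tag{1}$$

States $z=(y,\lambda)$ lie in $\mathcal Z=\mathbb R^{np}\times\operatorname{range}W$. On $\mathcal Z$ we always use the norm
$$\|z\|^2=\|y\|_\Omega^2+\|\lambda\|_{W^\dagger}^2$$
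and its inner product. This is the norm of [1] up to the factor $\sqrt\eta$. Define $v_k=z_{k-1}-z_k$ and the residual
$$r_k=\|v_k\|=\big(\|y_k-y_{k-1}\|_\Omega^2+\|y_k\|_W^2\big)^{1/2}.$$
For a fixed network, let $\mathcal R_k^{(p)}$ be the supremum of $r_k$ over all costs and initial states with $\|z_0-z^*\|\le1$. We write $\mathcal R_k=\mathcal R_k^{(1)}$.

As is standard for proximal multiplier methods [15], iteration (1) is a proximal point method. Indeed, it says that $v_k\in Tz_k$, where
$$T(y,\lambda)=\{(\Omega^{-1}(s-\lambda),\,Wy):s\in\partial G(y)\}.$$
If $v\in Tz$ and $v'\in Tz'$ correspond to subgradients $s$ and $s'$, then
$$\langle v-v',z-z'\rangle=\langle s-s',y-y'\rangle\ge0.\tag{2}$$
The iteration map $J=(I+T)^{-1}$ is defined everywhere. By Minty's theorem [16], $T$ is maximally monotone, and $(I+ST)^{-1}$ is defined everywhere and nonexpansive for each $S>0$. We use the known bound for the proximal point method ([5], see also [6, Theorem 1]),
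$$r_k^2\le\frac1k\Big(1-\frac1k\Big)^{k-1}\|z_0-z^*\|^2.\tag{3}$$

For nonempty $U\subseteq\mathcal V$, let $\mu_U$ be the smallest eigenvalue of the principal submatrix of the rescaled Laplacian on $U$. Set
$$\mu=\min_i\mu_{\mathcal V\setminus\{i\}}\in(0,1),\qquad\kappa=\frac1\mu,\qquad B_k=\max\Big\{\frac1k,\ \sqrt\mu\,(1-\mu)^{(k-1)/2}\Big\}.$$

### B. Construction of Hard Instances

The first lemma is a network form of the two-line example in [6], [7].

**Lemma 1.** Let $g_i$ be the indicator of a subspace $Y_i\subseteq\mathbb R^p$, and let $\Pi$ be the orthogonal projection onto $Y_1\times\dots\times Y_n$. Suppose that $\Pi\varphi=\varphi$, $\|\varphi\|=1$ and $\Pi W\varphi=\gamma\varphi$, with $0<\gamma<1$. Then $z^*=0$ is a KKT point, and for each $k\ge1$ there is a unit initial state such that
$$r_k=\|y_k\|_W=\sqrt\gamma\,(1-\gamma)^{(k-1)/2}.$$
Another unit initial state gives the same $r_k$ and $y_k-y_{k-1}=r_k\varphi/\sqrt{1-\gamma}$.

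*Proof.* Write $\gamma=\sin^2\vartheta$ with $0<\vartheta<\pi/2$. The map
$$\zeta=a+\mathrm ib\ \mapsto\ \Big(\frac{a\varphi}{\cos\vartheta},\frac{bW\varphi}{\sin\vartheta}\Big)$$
is an isometry from $\mathbb C$ into $\mathcal Z$. From such a state, the next primal iterate is $\Pi(\Omega y+\lambda)=(a\cos\vartheta+b\sin\vartheta)\varphi$. Together with the dual update, this gives $\zeta_{k+1}=\cos\vartheta\,e^{-\mathrm i\vartheta}\zeta_k$. Hence $r_k=\sin\vartheta\cos^{k-1}\vartheta$ when $|\zeta_0|=1$. For the first claim, choose the phase of $\zeta_0$ so that $\zeta_k$ is real. For the second, make $\zeta_k-\zeta_{k-1}$ real and positive. ∎

**Theorem 1.** Let $k_{\min}=1/\min_i\mathcal L_{ii}$, and let $\Lambda$ be the ratio of $\max_i\mathcal L_{ii}$ to the smallest edge weight.

(a) For every $k\ge1$, we have $\mathcal R_k\ge B_k$. For $k\ge\kappa$, some scalar instance with $z^*=0$ and $\|z_0\|=1$ has $\|y_k\|_W\ge\frac k{k+1}B_k$.

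(b) For $k_{\min}\le k\le\kappa$, we have $(4e\Lambda k)^{-1/2}\le\mathcal R_k\le k^{-1/2}$.

(c) For $p\ge2$ and $k\ge k_{\min}$, we have $(\mathcal R_k^{(p)})^2=\frac1k(1-\frac1k)^{k-1}$.

*Proof.* (a) We use three instances, each with $z^*=0$.

*Instance I.* Let node $i$ attain the minimum defining $\mu$. Take $Y_i=\{0\}$ and $Y_j=\mathbb R$ for $j\ne i$. Lemma 1 applies with $\gamma=\mu$.

*Instance II.* Let $c=1/(k\sqrt n)$ and $g_i=c|\cdot|$ for all $i$. The states $y_j=(k-j)c1_n$, $\lambda_j=0$ satisfy (1) for $1\le j\le k$. Thus $\|z_0\|=1$ and $r_k=1/k$.

*Instance III.* Let $\varphi$ be a unit eigenvector of $W$ with eigenvalue $\gamma>0$. Eigenvalue interlacing gives $\gamma\ge\mu$. Let $g_i$ be the indicator of the interval with endpoints $0$ and $c\varphi_i$, where $c>0$. The states $y_j=c\varphi$, $\lambda_j=(k-j)c\gamma\varphi$ satisfy (1) for $1\le j\le k$. Choose $c$ so that $\|z_0\|^2=c^2(1-\gamma+k^2\gamma)=1$. For $k\ge\kappa$, we obtain $\|y_k\|_W\ge(k^2+\kappa)^{-1/2}\ge1/(k+1)$.

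Instances I and II prove the first claim. Instances I and III prove the second.

(b) The upper bound follows from (3). Choose an inclusion-minimal nonempty $U\subsetneq\mathcal V$ with $\mu_U\le1/k$. If $|U|=1$, then $\mu_U=1/k$, because $k\ge k_{\min}$.

Otherwise, let $\varphi\ge0$ be a unit eigenvector for $\mu_U$, extended by zero, and let $i$ minimize $\varphi_i$ over $U$. Some edge leaves $U$, so $\mathcal L_{ii}\varphi_i^2\le\Lambda\|\varphi\|_W^2=\Lambda\mu_U$. Setting the $i$th entry to zero gives a vector $\varphi'$ with $\|\varphi'\|^2\ge1/2$ and
$$\|\varphi'\|_W^2=\mu_U-2\mu_U\varphi_i^2+\mathcal L_{ii}\varphi_i^2\le2\Lambda\mu_U.$$
By minimality, $1/k<\mu_{U\setminus\{i\}}\le4\Lambda\mu_U$.

In both cases, apply Lemma 1 with $Y_j=\mathbb R$ on $U$ and $Y_j=\{0\}$ elsewhere, and use $(1-\mu_U)^{k-1}\ge1/e$.

(c) By (3) and Lemma 1, it suffices to realize $\gamma=1/k$. Choose a minimal nonempty $U\subseteq\mathcal V$ with $\mu_U\le1/k$, which exists since $\mu_{\mathcal V}=0$. Give all nodes of $U$ the same line in $\mathbb R^p$, and give the other nodes $\{0\}$. If $|U|=1$, we are done.

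Otherwise, rotate the line of one node $i\in U$ through a right angle. The smallest eigenvalue of $\Pi W$ on $\operatorname{range}\Pi$ moves continuously from $\mu_U\le1/k$ to $\min\{\mu_{U\setminus\{i\}},\mathcal L_{ii}\}\ge1/k$. It therefore equals $1/k$ at some angle. ∎

### C. Convergence Analysis

From now on $p=1$, and $K$ is any real number with $K\ge\kappa$. Instance I oscillates, whereas Instance II drifts. We show that every trajectory splits into these two motions, and that they share the initial distance. The drift is measured by
$$m_H(j)=\frac{\|z_{j+H}-z_j\|}H,\qquad H\ge1.$$
We also write $M(j,l)=\langle s_j-s_l,y_j-y_l\rangle\ge0$. The next lemma collects standard consequences of monotonicity.

**Lemma 2.** The sequences $r_j$ and $m_H(j)$ are nonincreasing, and $m_H(j)\le r_j$. For $l\ge t\ge1$ and $h\ge0$,
$$\|z_l-z^*\|^2+\sum_{j=1}^lr_j^2\le\|z_0-z^*\|^2,\tag{4}$$
$$\sum_{j=t+1}^l\|v_j-v_{j-1}\|^2\le r_t^2-r_l^2,\qquad\sum_{j>t}M(j,j+h)\le\tfrac12h^2r_t^2.\tag{5}$$

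*Proof.* Any two trajectories satisfy
$$\|z_{j-1}-z'_{j-1}\|^2-\|z_j-z'_j\|^2=\|v_j-v'_j\|^2+2\langle v_j-v'_j,z_j-z'_j\rangle.$$
Take $z'_j=z^*$ or $z'_j=z_{j+h}$, apply (2), and sum. The triangle inequality gives $\|z_{t+h}-z_t\|\le hr_t$. ∎

The following lemma is the only step of the residual bound that needs scalar variables.

**Lemma 3.** (a) If $u,w\in\mathbb R^n$ and $\sum_iu_i=\sum_iw_i$, then
$$\|u\|\le\sqrt K\|u\|_W+\Big(\sum_i|u_iw_i|\Big)^{1/2}.$$

(b) If $v\in Tz$ and $v'\in Tz'$, then
$$\min\{\|y-y'\|_\Omega,\ \|\lambda-\lambda'\|_{W^\dagger}\}\le\sqrt K\|v-v'\|.$$

*Proof.* The definition of $\kappa$ gives $\|u-u_i1_n\|\le\sqrt K\|u\|_W$ for each $i$. By convexity,
$$\|u-c1_n\|\le\sqrt K\|u\|_W\quad\text{whenever }\min_iu_i\le c\le\max_iu_i.\tag{6}$$

(a) If $c=0$ is allowed in (6), the claim follows. Otherwise we may assume $c=\min_iu_i>0$. Then
$$nc^2\le c\sum_iu_i=c\sum_iw_i\le\sum_i|u_iw_i|,$$
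and the claim follows from (6).

(b) Let $u=y-y'$, so that $\|u\|_W\le\|v-v'\|$. If $c=0$ is allowed in (6), we are done. Otherwise all entries of $u$ have one strict sign. Since each $\partial g_i$ is monotone, all entries of $s-s'$ have the same weak sign.

For any $x\in\mathbb R^n$, there is then a number $c\in[\min_ix_i,\max_ix_i]$ with $\langle s-s',x-c1_n\rangle=0$. Using $\lambda-\lambda'\perp1_n$, $\Omega\preceq I$ and (6), we get
$$\langle\lambda-\lambda',x\rangle=\langle(\lambda-s)-(\lambda'-s'),x-c1_n\rangle\le\sqrt K\|v-v'\|\,\|x\|_W.$$
Now take $x=W^\dagger(\lambda-\lambda')$. ∎

Part (b) lets us treat the Lagrangian as an approximately convex or approximately concave function along the trajectory. We use this to adapt Brezis's velocity estimate for subgradient flows [17].

**Lemma 4.** For any $v^\circ\in Tz^\circ$ and positive integers $t,N,H$,
$$m_H(t+N)^2\le\|v^\circ\|^2+\frac{\|z_t-z^\circ\|^2}{N^2}+C\Big(\frac{\sqrt K}H+\frac HN\Big)r_t^2.$$

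*Proof.* Put $\nu=r_t$, $l=t+N$ and $m=m_H(l)\le\nu$. We may assume $\|v^\circ\|\le\nu$ and $\sqrt K\le H\le N$, since otherwise the claim is trivial. By Lemma 3(b), for each $j\in[t,l]$, the primal or the dual component of $z_j-z^\circ$ has norm at most $2\sqrt K\nu$.

Suppose first that neither component obeys this bound throughout $[t,l]$. Then the two components obey it at two consecutive times, so $\|z_j-z^\circ\|\le5\sqrt K\nu$ for some $j\in[t,l]$. Since $z^\circ=J(z^\circ+v^\circ)$, each step increases the distance to $z^\circ$ by at most $\|v^\circ\|$. Hence
$$m\le m_H(j)\le\|v^\circ\|+10\sqrt K\nu/H,$$
which implies the claim.

Now suppose that one component obeys the bound throughout. Let $\mathscr L(z)=G(y)-\langle\lambda,y\rangle$. For $s\in\partial G(y)$,
$$\mathscr L(z')-\mathscr L(z)\ge\langle s-\lambda,y'-y\rangle-\langle y',\lambda'-\lambda\rangle.$$
Set $\Phi=\mathscr L$ if the small component is the dual one, and $\Phi=-\mathscr L$ otherwise. In the second case, use the last inequality with $z$ and $z'$ exchanged. In both cases, any two pairs $(z,v)$, $(z',v')$ among $(z^\circ,v^\circ)$ and $(z_j,v_j)_{t\le j\le l}$ satisfy
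$$\Phi(z')-\Phi(z)\ge\langle v,z'-z\rangle-\xi,\qquad\xi=8\sqrt K\nu^2.\tag{7}$$
Indeed, the error is the inner product of $v+v'$ with the small component of $z'-z$.

Write $\Phi_j=\Phi(z_j)$. By (7), $|\Phi_j-\Phi_{j'}|\le|j-j'|\nu^2+\xi$. For $t\le j\le l-H$, it also gives
$$\sum_{a=1}^H(\Phi_j-\Phi_{j+a})\ge\sum_{a=1}^H\langle v_{j+a},z_j-z_{j+a}\rangle-H\xi\ge\tfrac12\|z_j-z_{j+H}\|^2-H\xi.$$
Thus the weighted averages $\bar\Phi_j=\frac2{H(H+1)}\sum_{a=0}^{H-1}(H-a)\Phi_{j+a}$ satisfy
$$\bar\Phi_j-\bar\Phi_{j+1}\ge m^2-(\nu^2+2\xi)/H.$$
Telescope this inequality and replace the two averages by $\Phi_j$ and $\Phi_l$. For all $j\in[t,l]$, we obtain
$$\Phi_j-\Phi_l\ge(l-j)m^2-C\Xi,\qquad\Xi=\Big(H+\frac{N\sqrt K}H\Big)\nu^2.$$

Let $d=\|z_l-z^\circ\|$. Two more applications of (7) give
$$
\begin{aligned}
\tfrac12\big(\|z_{j-1}-z^\circ\|^2-\|z_j-z^\circ\|^2\big)&\ge\langle v_j,z_j-z^\circ\rangle\\
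&\ge(\Phi_j-\Phi_l)+(\Phi_l-\Phi(z^\circ))-\xi\\
&\ge(l-j)m^2-\|v^\circ\|d-C\Xi.
\end{aligned}
$$
Summing over $t<j\le l$ yields
$$\|z_t-z^\circ\|^2\ge N(N-1)m^2+d^2-2N\|v^\circ\|d-CN\Xi.$$
Finally, use $d^2-2N\|v^\circ\|d\ge-N^2\|v^\circ\|^2$ and $m^2\le\Xi$. ∎

We next show that the rest of the squared residual decays at the rate of Instance I. A qualitative precedent is the observation of Holding and Lestas [18] that the limiting solutions of saddle-point dynamics obey linear equations.

**Lemma 5.** Let $\theta=K^{-1/24}$ and $H=\lceil\theta^{-13}\rceil$. For $l\ge t\ge1$,
$$r_l^2\le\big(e^{-(l-t)/K}+C\theta\big)r_t^2+m_H(t)^2.$$

*Proof.* The claim is trivial for bounded $K$, so assume that $K$ exceeds a large absolute constant. Set
$$h=\lceil\theta^{-10}\rceil,\quad L=\lceil\theta^{-14}\rceil,\quad N=\lceil\theta^{-23}\rceil,\quad\nu=r_t,\quad\Delta=r_t^2-r_{t+N}^2.$$
We first prove
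$$r_{t+N}^2\le m_H(t)^2+\frac KN\Delta+C\theta\nu^2.\tag{8}$$
For this we may assume $K\Delta/N\le\nu^2$.

*Step 1: filters.* A filter acts on a sequence by $(\psi x)_j=\sum_a\psi_ax_{j+a}$, and we write $|\psi|_1=\sum_a|\psi_a|$. Define
$$(Dx)_j=x_j-x_{j-1},\qquad(A_hx)_j=\frac1h\sum_{a=1}^hx_{j+a},\qquad\phi=A_h^2(I-A_L).$$
Filters commute, and $|DA_h|_1=2/h$. For $b=0,1,2$, the coefficients of $D^b\phi$ sum to zero and are supported on $[0,3L]$. At all times $j\ge t$,
$$|D^b\phi|_1\le Ch^{-b},\qquad\|D^{b+1}\phi z\|\le Ch^{-b}\nu,\qquad\|\phi z\|\le CL\nu.\tag{9}$$
Let $\mathsf E$ denote the average over $t<j\le t+N'$, where $N'=N-3L$. Write $[x]^2=\mathsf E\|x_j\|^2$, with a subscript for a weighted norm.

The numbers
$$\beta_i(j',j)=g_i(y_{i,j'})-g_i(y_{i,j})-s_{i,j}(y_{i,j'}-y_{i,j})$$
are nonnegative and satisfy $\sum_i\beta_i(j',j)\le M(j,j')$. If the coefficients of $\chi$ and of $\psi$ each sum to zero, then
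$$(\chi s_i)_j(\psi y_i)_j=-\sum_{a,a'}\chi_a\psi_{a'}\,\beta_i(j+a',j+a).$$
For such filters supported on $[0,3L]$, (5) therefore gives
$$\mathsf E\sum_i|(\chi s_i)(\psi y_i)|\le C|\chi|_1|\psi|_1\frac{L^2}N\nu^2.\tag{10}$$

*Step 2: the primal and dual parts have equal energy.* Let $\chi=D^b\phi$ with $b\in\{0,1\}$. From (1) and the discrete product rule,
$$
\begin{aligned}
\langle\chi s,D\chi y\rangle={}&\|D\chi\lambda\|_{W^\dagger}^2-\|D\chi y\|_\Omega^2\\
&-\langle D\chi\lambda,D^2\chi\lambda\rangle_{W^\dagger}-D\langle\chi\lambda,D\chi\lambda\rangle_{W^\dagger}.
\end{aligned}
$$
Average this identity. The left side is bounded by (10), the third term on the right is bounded by (9), and the last term telescopes. Hence
$$
\begin{aligned}
\big|[D^{b+1}\phi y]_\Omega^2-[D^{b+1}\phi\lambda]_{W^\dagger}^2\big|
&\le Ch^{-2b}\Big(\frac{L^2}{hN}+\frac1h+\frac LN\Big)\nu^2\\
&\le Ch^{-2b}\theta^5\nu^2.
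\end{aligned}\tag{11}
$$

*Step 3: a lower bound on the frequency.* By (1), $1_n^{\rm T}s=-1_n^{\rm T}Dy$. Lemma 3(a) thus applies at each time with $u=D\phi y$ and $w=-\phi s$. Since $\|D\phi y\|_W=\|D^2\phi\lambda\|_{W^\dagger}$, (10) gives
$$[D\phi y]_\Omega\le\sqrt K\,[D^2\phi\lambda]_{W^\dagger}+C\theta^{5/2}\nu.$$
The left side is at most $C\nu$, so $[D\phi y]_\Omega^2\le K[D^2\phi\lambda]_{W^\dagger}^2+C\theta\nu^2$. Use (11) for both values of $b$, together with $Kh^{-2}\le\theta^{-4}$, to obtain
$$[D\phi z]^2\le K[D^2\phi z]^2+C\theta\nu^2.\tag{12}$$

*Step 4: removing the filters.* We have $D^2\phi z=A_h^2D^2z-A_h^2(DA_L)Dz$. By (5), $[D^2\phi z]\le\sqrt{\Delta/N'}+2\nu/L$. Therefore
$$K[D^2\phi z]^2\le K\Delta/N+C\theta\nu^2.\tag{13}$$

Put $x=A_h^2Dz$ and $\bar x=A_Lx$, so that $D\phi z=x-\bar x$. By (5), $[x-Dz]\le2h\sqrt{\Delta/N'}\le C\theta^2\nu$. Thus $[x]^2\ge r_{t+N}^2-C\theta\nu^2$.

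Both $x$ and $\bar x$ are bounded by $\nu$, and $\bar x$ changes by at most $2\nu/L$ per step. Shifting the averaging window by $1,\dots,H$ shows that
$$|\mathsf E\langle x,\bar x\rangle-\mathsf E\langle A_Hx,\bar x\rangle|\le C(H/N+H/L)\nu^2\le C\theta\nu^2.$$
Since $\|A_Hx\|\le m_H(t)$, it follows that
$$[x]^2-[D\phi z]^2=2\mathsf E\langle x,\bar x\rangle-[\bar x]^2\le m_H(t)^2+C\theta\nu^2.$$
Together with (12) and (13), this proves (8).

*Step 5: iteration.* With $\gamma=N/K\in[\theta,2\theta]$, inequality (8) reads
$$(1+\gamma)r_{t+N}^2\le(1+C\theta\gamma)r_t^2+\gamma m_H(t)^2.$$
Apply it $\lfloor(l-t)/N\rfloor$ times. Since $r_j$ and $m_H(j)$ are nonincreasing,
$$r_l^2\le(1+C\theta)\big(e^{-(1-C\theta)(l-t)/K}r_t^2+m_H(t)^2\big).$$
The lemma follows because $m_H(t)\le r_t$ and $e^{-(1-C\theta)a}-e^{-a}=O(\theta)$ uniformly in $a\ge0$. ∎

The error terms in Lemmas 4 and 5 are proportional to an earlier residual, which may be much larger than the drift. The next lemma removes the oscillation by a small change of state.

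**Lemma 6.** Suppose $\|z_0-z^*\|\le1$, $t\ge1$ and $0<\delta\le1$. There are an integer $t'\ge t$ and a pair $v'\in Tz'$ such that
$$\|v'\|\le\delta,\qquad\|z'-z_{t'}\|\le C\sqrt K\,r_t,\qquad t'-t\le C\Big(\frac1\delta+\sqrt K\ln\frac2\delta\Big).$$

*Proof.* We describe one halving step. Let $v\in Tz$, with $\|v\|\le\nu$ and $\|z-z^*\|\le1$. Apply Lemma 4, with reference pair $(z^*,0)$, to the trajectory $z+v,z,Jz,\dots$. Choose $H=\lceil C_1\sqrt K\rceil$ and $N=\lceil C_1(H+1/\nu)\rceil$, where $C_1$ is a large absolute constant. Then $\zeta=J^Nz$ satisfies $\|J^H\zeta-\zeta\|\le H\nu/8$. By Lemma 2, with $S=8H$,
$$\|J^j\zeta-\zeta\|\le2H\nu\qquad(0\le j\le S).$$

Let $z^+=(I+ST)^{-1}\zeta$ and $v^+=(\zeta-z^+)/S\in Tz^+$. For $1\le j\le S$, monotonicity gives
$$\|J^{j-1}\zeta-z^+\|^2-\|J^j\zeta-z^+\|^2\ge2\langle v^+,J^j\zeta-z^+\rangle\ge2S\|v^+\|^2-4H\nu\|v^+\|.$$
The left sides sum to at most $S^2\|v^+\|^2$, so $S\|v^+\|\le4H\nu$. Consequently,
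$$\|v^+\|\le\nu/2,\qquad\|z^+-J^Nz\|\le4H\nu,\qquad\|z^+-z^*\|\le1.$$

Start from $(z_t,v_t)$ and repeat this step with $\nu=r_t,r_t/2,\dots$ as long as $\nu>\delta$. There are at most $\log_2(2/\delta)$ steps, and their values of $1/\nu$ sum to at most $2/\delta$. Let $t'-t$ be the sum of their values of $N$. Since $J$ is nonexpansive, the displacements add up to at most $8Hr_t$. ∎

We can now state the main result.

**Theorem 2.** There is a sequence $\varepsilon_k\to0$, independent of the network and the parameters, such that under Assumption 1 with $p=1$,
$$B_k\le\mathcal R_k\le(1+\varepsilon_k)B_k\qquad\text{for all }k\ge\kappa.$$

*Proof.* The lower bound is Theorem 1(a). By (3), $\mathcal R_k/B_k\le\sqrt k$. It therefore suffices to prove $\limsup r_k/B_k\le1$ along every sequence of networks, instances and horizons with $\|z_0-z^*\|\le1$, $k\ge\kappa$ and $k\to\infty$. All asymptotic notation below refers to such a sequence.

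Take $K=\max\{\kappa,\sqrt k\}$ and $\theta=K^{-1/24}$. Then $K\le k\le K^2$ and $\theta\to0$. Put
$$\mathcal B=\max\{k^{-2},\ e^{-k/K}/K\}.$$
If $k\ge3K\ln K$, then $\mathcal B=k^{-2}$. Otherwise, for large $k$, we have $K=\kappa$ and $(1-\mu)^{k-1}=(1+o(1))e^{-k/K}$. So $\mathcal B\le(1+o(1))B_k^2$, and it remains to prove $\limsup r_k^2/\mathcal B\le1$.

Lemmas 4 and 5 show that, for $1\le t<j\le l$ with $j-t\ge K^{2/3}$ and any $v^\circ\in Tz^\circ$,
$$r_l^2\le e^{-(l-j)/K}r_j^2+\|v^\circ\|^2+\frac{\|z_t-z^\circ\|^2}{(j-t)^2}+C\theta r_t^2.\tag{14}$$
The reference pair is $(z^*,0)$ unless stated otherwise. By passing to subsequences, we may assume that $k/K$ is bounded or tends to infinity.

Suppose that $k/K$ is bounded. Use (14) with $l=k$, $j=\lceil K\rceil$ and $t=\lceil j/2\rceil$. By (3), $r_j^2\le(1+o(1))/(eK)$ and $r_t^2\le2/K$. Hence $r_k^2\le(1+o(1))e^{-k/K}/K$, as required.

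Now suppose that $k/K\to\infty$. Fix an integer $q\ge400$, on which the asymptotic notation may depend. Define
$$k_0=\lceil K\rceil,\qquad k_a=\lceil ak/q\rceil\ \ (1\le a\le q),\qquad F_a=r_{k_a}^2,\qquad\sigma=\sum_{j=1}^{k_1}r_j^2.$$
By (4), $0\le\sigma\le1$ and $\|z_{k_1}-z^*\|^2\le1-\sigma$. We will charge $\sigma$ to the oscillation and $1-\sigma$ to the drift.

Let $w=e^{-k/(qK)}$ and $\omega=w+\theta^{1/3}$. Then $\omega\to0$ and $\theta=o(\omega^2)$. If $w\ge\theta^{1/4}$, then $\omega=(1+o(1))w$. Otherwise $\omega^q\le2^qK^{-q/96}=o(k^{-2})$. In both cases,
$$\omega^q/K\le(1+o(1))\mathcal B.\tag{15}$$
For $1\le a<q$, (14) gives
$$F_{a+1}\le(1+o(1))\omega F_a+o(\omega^2)F_{a-1}+\|v^\circ\|^2+\frac{\|z_{k_{a-1}}-z^\circ\|^2}{(k_a-k_{a-1})^2}.\tag{16}$$

*The oscillation.* For $K/q\le j\le qK$, use (14) with $l=k_1$ and $t=\lceil j/2\rceil$. By (3),
$$F_1\le we^{j/K}r_j^2+O(\theta/K).$$
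Multiply by $e^{-j/K}/K$ and sum over these $j$. The weights sum to $c_q+o(1)$, where $c_q=e^{-1/q}-e^{-q}$. Thus $F_1\le(\sigma/c_q+o(1))\omega/K$. Since $F_0\le1/K$, induction in (16) yields
$$F_a\le\Big(\frac\sigma{c_q}+o(1)\Big)\frac{\omega^a}K+O(k^{-2}),\qquad1\le a<q.\tag{17}$$

*The drift.* Apply Lemma 6 with $t=k_1$ and $\delta=C_2q/k$. For a large absolute constant $C_2$, we eventually have $t'\le k_2$. Let $z'_j$ be the trajectory with $z'_{t'-1}=z'+v'$, so that $z'_{t'}=z'$. For $j\ge t'$, it satisfies
$$r'_j\le\delta=O(1/k),\qquad\|z'_j-z_j\|\le C\sqrt{K/k_1}=o(1).$$
In particular, $\|z'_{k_2}-z^*\|^2\le1-\sigma+o(1)$. Applying (14) to this trajectory with $(t,j,l)=(k_2,k_{q-3},k_{q-2})$ gives
$$(r'_{k_{q-2}})^2\le\frac{1-\sigma+o(1)}{(1-5/q)^2k^2}.\tag{18}$$

*Combining the two.* Use (16) with $a=q-1$ and the reference pair $(z'_{k_{q-2}},v'_{k_{q-2}})$. Its last term is $o(k^{-2})$. From (15), (17) and (18),
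$$r_k^2\le\Big(\frac\sigma{c_q}+\frac{1-\sigma}{(1-5/q)^2}+o(1)\Big)\mathcal B.$$
Hence $\limsup r_k^2/\mathcal B\le\max\{c_q^{-1},(1-5/q)^{-2}\}$. Letting $q\to\infty$ completes the proof. ∎

As in [1], the objective error also depends on the size of the solution. We call an instance *normalized* if $\|z_0-z^*\|\le1$ and $\|z^*\|\le1$.

**Theorem 3.** Let $p=1$ and $k\ge\kappa$. The suprema over normalized instances satisfying Assumption 1 obey
$$\tfrac k{k+1}B_k\le\sup\|y_k\|_W\le(1+\varepsilon_k)B_k,$$
$$\tfrac k{k+1}B_k\le\sup|G(y_k)-G(y^*)|\le2(1+\varepsilon_k)B_k.$$

*Proof.* We have $\|y_k\|_W\le r_k$. Convexity and (2) give
$$0\le G(y_k)-G(y^*)-\langle\lambda^*,y_k\rangle\le\langle v_k,z_k-z^*\rangle\le r_k.\tag{19}$$
Since $|\langle\lambda^*,y_k\rangle|\le\|\lambda^*\|_{W^\dagger}\|y_k\|_W\le r_k$, the upper bounds follow from Theorem 2.

For the lower bounds, let $\hat z=(\hat y,\hat\lambda)\in\mathcal Z$ with $W\hat y=0$. The replacement
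$$G\ \mapsto\ G(\,\cdot-\hat y)+\langle\hat\lambda,\cdot\,\rangle\tag{20}$$
translates all trajectories and KKT points by $\hat z$. Apply it to the instance in the second claim of Theorem 1(a), with $\hat y=0$ and $\hat\lambda=Wy_k/\|y_k\|_W$. The new instance is normalized and has the same $y_k$. By (19), its objective error is at least $\|y_k\|_W$. ∎

## III. Extension to Economic Dispatch

This section interprets the hard instances as dispatch problems and bounds the worst-case power mismatch and cost error.

### A. Problem Formulation

The scalar economic dispatch problem is
$$\min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(x_i-d_i)=0,$$
where $f_i$ includes the indicator of the generation interval $X_i$.

**Assumption 2.** Each $f_i$ is closed, proper and convex. The problem has a solution $x^*$ and a Lagrange multiplier. The parameters are as in Assumption 1.

### B. Primal-Dual Relationship

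Following [1], set $g_i(y_i)=f_i^*(-y_i)+d_iy_i$. Then $f(x)=G^*(d-x)$, and Assumption 1 holds with $\lambda^*=d-x^*$. The normalization $\eta=1$ amounts to a change in the units of power and cost. The dispatch algorithm of [1] is iteration (1) with output $x_k=d-s_k$. Its scaled power mismatch is
$$P_k:=\frac1{\sqrt n}\Big|\sum_i(x_{i,k}-d_i)\Big|=\frac{|1_n^{\rm T}(y_k-y_{k-1})|}{\sqrt n}\le r_k.\tag{21}$$

In Instance I, the grounded node is a generator with a linear cost and no capacity limit, and every other bus has a fixed output. In Instance II, all generators have the same marginal cost and the narrow capacity intervals $[d_i-c,d_i+c]$. Both instances have a feasible point in the relative interior of $X_1\times\dots\times X_n$, which is the Slater condition of [1]. The replacement (20) preserves this condition.

### C. Convergence Analysis

**Theorem 4.** Let $p=1$ and $k\ge\kappa$. The suprema over normalized instances satisfying Assumption 2 obey
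$$B_k/\sqrt2\le\sup P_k\le(1+\varepsilon_k)B_k,$$
$$B_k/\sqrt2\le\sup|f(x_k)-f(x^*)|\le2(1+\varepsilon_k)B_k.$$
The lower bounds already hold for linear costs under Slater's condition.

*Proof.* Since $y_k\in\partial G^*(s_k)$ and $y^*\in\partial G^*(\lambda^*)$,
$$0\le f(x_k)-f(x^*)-\langle y^*,s_k\rangle\le\langle y_k-y^*,s_k-\lambda^*\rangle\le r_k.\tag{22}$$
Moreover, $|\langle y^*,s_k\rangle|=\|y^*\|P_k\le r_k$. The upper bounds follow from (21), (22) and Theorem 2.

Instance II has $P_k=1/k$. For Instance I, let $\gamma_2$ be the smallest positive eigenvalue of $W$, with unit eigenvector $u$. Some $i$ has $nu_i^2\ge1$, so $\|u-u_i1_n\|^2\ge2$. This gives $\mu\le\gamma_2/2$.

The vector $\varphi$ of Instance I satisfies $\|\varphi\|_W^2=\mu$. Its component orthogonal to $1_n$ therefore has squared norm at most $1/2$, and $|1_n^{\rm T}\varphi|/\sqrt n\ge1/\sqrt2$. The second initial state in Lemma 1 then gives $P_k\ge r_k/\sqrt2$. Thus one of the two instances has $P_k\ge B_k/\sqrt2$.

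Finally, apply (20) with $\hat\lambda=0$ and $\hat y=\pm1_n/\sqrt n$, choosing the sign so that $\langle\hat y,s_k\rangle=P_k$. By (22), the cost error is at least $P_k$. ∎

## IV. Dependence on the Network

The bound of [1] guarantees a relative residual $\epsilon$ after about $\epsilon^{-2}$ iterations. Theorem 2 gives the asymptotically exact count.

**Corollary 1.** Let $p=1$, and let $N(\epsilon)$ be the least $k$ with $\mathcal R_k\le\epsilon$. As $\epsilon\to0$, uniformly over networks with $\kappa\epsilon^2\le1/e$,
$$N(\epsilon)=(1+o(1))\max\Big\{\frac1\epsilon,\ \kappa\ln\frac1{\kappa\epsilon^2}\Big\}.$$

*Proof.* Call the maximum $N_0$, and fix $0<\delta<1$. If $k\ge(1+\delta)N_0+1$, then $k\ge\kappa$ and $B_k\le\epsilon\max\{(1+\delta)^{-1},e^{-\delta/2}\}$. Theorem 2 gives $\mathcal R_k\le\epsilon$ for small $\epsilon$.

Now let $k\le(1-\delta)N_0$. If $N_0=1/\epsilon$, then $B_k>\epsilon$. Otherwise $\mu\le2\epsilon\ln(1/\epsilon)<\delta$ for small $\epsilon$, and $B_k^2\ge\mu e^{-k\mu/(1-\mu)}>\epsilon^2$. ∎

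The change of regime is sharp. If $\kappa\to\infty$ and $k=\lceil c\kappa\ln\kappa\rceil$ for a fixed $c>0$, Theorem 2 gives
$$\mathcal R_k\sim\kappa^{-(1+c)/2}\quad(c\le1),\qquad\mathcal R_k\sim1/k\quad(c>1).$$
Beyond this threshold, the unmodified method asymptotically matches the bound $1/k$ of the accelerated proximal point method [10], including its constant.

The scale $\kappa$ is comparable to a hitting time. Let $\tau=n\max_iW^\dagger_{ii}$. This is the largest mean time that the random walk with transition matrix $\Omega$ needs to reach a node from a uniform start [19]. For $u\perp1_n$, we have $\|u-u_i1_n\|^2=\|u\|^2+nu_i^2$. Maximizing over $i$ and $\|u\|_W=1$, and using $\|W^\dagger\|\le\operatorname{tr}W^\dagger\le\tau$, gives
$$n-1<\tau\le\kappa\le2\tau.$$
The first inequality uses $W\prec I$. Thus no admissible choice of weights or parameters makes $\kappa$ sublinear in $n$.

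Two networks admit closed forms.

- For the complete graph with $W=\gamma(I-1_n1_n^{\rm T}/n)$ and $0<\gamma<1$, we have $\kappa=n/\gamma$. The spectral gap is $\gamma$ for every $n$, so it does not determine the worst case.
- For the path with edge weights $1/4$, the worst generator location is an endpoint, and $\mu=\sin^2(\pi/(4n-2))$. With $n=118$, this gives $\kappa\approx2.2\times10^4$, and the two terms of $B_k$ cross for the last time near $k=3.5\times10^5$.

## V. Conclusion

For scalar variables and $k\ge1/\mu$, two elementary dispatch problems determine the worst-case residual of the linearized method of multipliers up to a factor $1+o(1)$, uniformly over networks. The order $1/\sqrt k$ of [1] is attained at the hitting-time scale of the network and is replaced by $1/k$ a logarithmic factor later. With two or more variables per agent, no such improvement of the worst-case residual is possible.

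We have not given an explicit rate for $\varepsilon_k$, and the power mismatch and objective errors are determined only up to absolute constants. For $k_{\min}\le k<1/\mu$, the scalar residual bounds match only up to a factor that depends on the weight ratio $\Lambda$.
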